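# Approximation algorithms with small jumps

Claude

*Autonomous unpublished manuscript*

**Abstract**

When element costs vary continuously, the cost of the solution returned by an approximation algorithm may jump. We ask how small the jumps can be made, for deterministic algorithms that minimize a non-negative additive cost. An algorithm with a finite ratio and no jumps must be exact. However, if supersets of feasible sets are feasible, then every $\rho$-approximation algorithm can be converted into a $\rho$-approximation algorithm whose cost jumps by a factor of at most $1+\epsilon$. For $m$ elements, fixed $\rho\ge2$ and fixed $\epsilon<\frac12$ with $\frac1\epsilon$ not an integer, $\Theta(m^{\lfloor 1/\epsilon\rfloor})$ black-box calls are necessary and sufficient. For general feasible families, jumps by a factor arbitrarily close to $\rho$ can be unavoidable in polynomial time, unless NP = RP.

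**Keywords:** approximation algorithms, parametric method, continuity, parameterized complexity.

## 1 Introduction

Let $\mathcal E$ be a ground set of $m$ elements, and let $SOL$ be a non-empty family of *feasible subsets* of $\mathcal E$. A *cost function* $g$ assigns a non-negative rational number to each element. We seek a feasible subset of minimum cost, and we denote this minimum by $OPT(g)$. The first of the following assumptions is used throughout. The second is used only in Section 4.

**Assumption 1** *The cost of $S\subseteq\mathcal E$ is $g(S)=\sum_{e\in S}g(e)$.*

**Assumption 2** *If $S\in SOL$ and $S\subseteq S'\subseteq\mathcal E$, then $S'\in SOL$.*

A problem whose instances satisfy both assumptions is a *covering problem*. Vertex cover, set cover and feedback vertex set are examples.

All algorithms in this paper are deterministic and return a member of $SOL$. We write $\mathbf A(g)$ for the cost of the solution that algorithm $A$ returns on input $g$. Thus $A$ is a $\rho$-approximation algorithm if $\mathbf A(g)\le\rho\,OPT(g)$ for every $g$. The number $\rho$ may depend on the instance, and we take it to be known and polynomially bounded. We say that $A$ has a *finite ratio* if such an inequality holds with some factor independent of $g$, however large.

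For cost functions $c$ and $d$, let $F(\lambda)=\mathbf A(c+\lambda d)$ for rational $\lambda\ge0$. For real $\lambda_0\ge0$, let
$$\overline F(\lambda_0)=\lim_{\delta\to0}\ \sup_{|\lambda-\lambda_0|<\delta}F(\lambda),\qquad \underline F(\lambda_0)=\lim_{\delta\to0}\ \inf_{|\lambda-\lambda_0|<\delta}F(\lambda).$$
For $J\ge1$, we say that $A$ has *jump ratio at most $J$* if $\overline F(\lambda_0)\le J\underline F(\lambda_0)$ for all $c$, $d$ and $\lambda_0$. A sufficient condition is that some continuous function $\Psi$ on $\mathbb R_{\ge0}^{\mathcal E}$ satisfies
$$\Psi(g)\le\mathbf A(g)\le J\Psi(g)\quad\text{for all }g.\tag{1}$$
Taking $\Psi=OPT$ shows that a $\rho$-approximation algorithm has jump ratio at most $\rho$.

The function $F$ underlies the bicriteria method of Marathe et al. [14]. Levin [12] made that method strongly polynomial by using Megiddo's technique [15] to solve an equation of the form $F(\lambda)=\rho\lambda(1+\gamma)$. He observed that for $\rho>1$ the function $F$ may jump over the required value, and he extended the search to handle jumps by a factor of up to $\rho$. Halffmann et al. [7] use parametric search only with exact algorithms. We ask whether the jumps can be removed by choosing a better $\rho$-approximation algorithm, and if not, how small they can be made. To our knowledge this question has not been studied.

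Two lines of work are close to it. Nisan and Ronen [16] proved that a truthful VCG-based mechanism for a cost minimization problem is either optimal or has an unbounded ratio. Their result applies to algorithms that optimize exactly over a fixed subfamily of $SOL$, and such algorithms have no jumps. Kumabe and Yoshida [10, 11] study Lipschitz continuity of the returned *set*. They show that deterministic algorithms with a finite ratio cannot achieve it even for shortest paths, and they design randomized algorithms, including a general conversion that loses a factor $1+\epsilon$ in the ratio. Their guarantees hold in expectation over the random bits. We ask for a worst-case guarantee on the returned *cost*.

In Section 2 we show that small jumps force an algorithm with a finite ratio to find optimal solutions. In particular, such an algorithm with no jumps is exact. Section 3 gives a method that reduces the jumps with no loss in the approximation ratio. In Section 4 we apply it to covering problems, with the following results.

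- For fixed $k\ge2$ and $\epsilon>\frac1{k+1}$, jump ratio $1+\epsilon$ is attained with $O(m^k)$ calls to a given $\rho$-approximation algorithm. For $\epsilon<\frac1k$ and $\rho\ge2$, every black-box conversion needs $\Omega(m^k)$ calls.
- Given a polynomial-time $\rho$-approximation algorithm, the exponent of the running time can be made independent of $\epsilon$ if and only if the exact problem with integer costs is fixed-parameter tractable in the optimal value.
- Vertex cover on $n$ vertices has a polynomial-time 2-approximation algorithm with jump ratio at most $1+1/\log_2 n$. Under the Exponential Time Hypothesis (ETH), no polynomial-time algorithm with a finite ratio attains $1+o(1/\log n)$.

In Section 5 we drop Assumption 2. Jump ratio $1+\epsilon$ is still attainable, for each fixed $\epsilon>0$, when vertex covers are required to be inclusion-minimal. For general families, however, the trivial bound $\rho$ cannot be improved in polynomial time unless NP = RP.

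## 2 Small jumps force optimality

In this section $A$ has a finite ratio and jump ratio at most $J$. The finite ratio is used only through the fact that $OPT(g)=0$ implies $\mathbf A(g)=0$. As in [16], we move from an input on which the answer is forced to the input of interest. The following lemma shows that $F$ cannot cross a wide gap on the way.

**Lemma 3** *Let $0\le\alpha<\beta$ be rational, and let $p_1,p_2$ be continuous functions with $0\le Jp_1<p_2$ on $[\alpha,\beta]$. Suppose that every rational $\lambda\in[\alpha,\beta]$ satisfies $F(\lambda)\le p_1(\lambda)$ or $F(\lambda)\ge p_2(\lambda)$. If $F(\alpha)\le p_1(\alpha)$, then $F(\beta)\le p_1(\beta)$.*

**Proof:** Otherwise both alternatives occur. The closures of the two corresponding sets of rationals are non-empty and cover $[\alpha,\beta]$, so they share a point $\lambda_0$. Then $\overline F(\lambda_0)\ge p_2(\lambda_0)>Jp_1(\lambda_0)\ge J\underline F(\lambda_0)$, a contradiction. ■

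**Theorem 4** *Let $A$ have a finite ratio and jump ratio at most $J$.*

*(a) If $S^*\in SOL$ and $g(S)>Jg(S^*)$ for every other $S\in SOL$, then $A$ returns $S^*$ on input $g$.*

*(b) If $g$ is integer-valued and $2(J-1)OPT(g)<1$, then $\mathbf A(g)=OPT(g)$.*

*(c) If $J=1$, then $\mathbf A(g)=OPT(g)$ for every $g$.*

**Proof:** (a) We may assume that $|SOL|\ge2$. Let $\Delta=\min_{S\ne S^*}g(S)-g(S^*)$, so that $\Delta>(J-1)g(S^*)$. Let $d$ equal $g$ on $S^*$ and zero elsewhere, and let $c=g-d$. For $\lambda\in[0,1]$, the set $S^*$ costs $\lambda g(S^*)$ under $c+\lambda d$. Every other feasible $S$ costs at least
$$g(S)-(1-\lambda)g(S^*)\ge\Delta+\lambda g(S^*)>J\lambda g(S^*).$$
Since $F(0)=0$, Lemma 3 with $p_1=\lambda g(S^*)$ and $p_2=\Delta+\lambda g(S^*)$ gives $F(1)\le g(S^*)$.

(b) We use induction on $K=OPT(g)$. The case $K=0$ holds because the ratio is finite. For $K\ge1$, choose an element $e$ of positive cost in an optimal solution. Let $d$ be the indicator function of $e$, and let $c=g-d$. Then $OPT(c)=K-1$, so $F(0)=K-1$ by induction.

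Under $c+\lambda d$, each set costs $a$ or $a+\lambda$ for some integer $a$. On $[0,\frac12]$ such a cost is at most $K-1+\lambda$ or at least $K$, and
$$J(K-1+\lambda)<\left(1+\tfrac1{2K}\right)\left(K-\tfrac12\right)<K.$$
Lemma 3 gives $F(\frac12)\le K-\frac12$. On $[\frac12,1]$ such a cost is at most $K$ or at least $K+\lambda$, and $JK<K+\lambda$. A second application of Lemma 3 gives $F(1)\le K$.

(c) Let $D$ be a common denominator of the values of $g$. The algorithm that runs $A$ on its input divided by $D$ also has a finite ratio and jump ratio 1. Apply (b) to this algorithm and to $Dg$. ■

Thus, if a problem is NP-hard with costs in $\{0,1\}$, then a polynomial-time algorithm with a finite ratio cannot have jump ratio below $1+\frac1{2m}$ unless P = NP.

## 3 A smoothing method

Let $A$ be a $\rho$-approximation algorithm. We will define a continuous target value, and then raise the cost of a good solution until it is close to the target. The second step needs the following property.

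Let $1\le r\le2$, and let $C$ be a $\rho$-approximation algorithm for integer cost functions. We call $C$ *$r$-adjustable* if it comes with an *adjusting procedure* that does the following. Given an integer cost function $z$, a set $S\in SOL$ and an integer $t$ with $z(S)\le t\le\mathbf C(z)$, it finds $S'\in SOL$ such that
$$t/r\le z(S')\le t.\tag{2}$$

Given such a $C$ and $0<\eta\le1$, we now describe an algorithm $B$. Let $N=\lceil13m/\eta\rceil$ and $M=\lfloor\rho m\rfloor+1$. On input $g$, we first compute
$$b=\min_{S\in SOL}\ \max_{e\in S}g(e),$$
where an empty maximum is zero. This is a continuous function of $g$, and $b\le OPT(g)\le mb$. A set $T$ contains a feasible subset if and only if $A$ returns a solution of cost zero for the indicator function of $\mathcal E\setminus T$. Hence binary search finds $b$ with $O(\log m)$ calls to $A$. If $b=0$, we return the solution of $A$ for $g$, and we put $\Phi(g)=0$.

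Otherwise, let $u=b/N$ and $x(e)=\min\{g(e)/u,\,MN\}$. For $\theta\in[0,1)$ let $z_\theta(e)=\lfloor x(e)+\theta\rfloor$. As $\theta$ varies, $z_\theta$ takes at most $m+1$ values. We run $C$ on each of them and put
$$\varphi=\int_0^1\mathbf C(z_\theta)\,d\theta,\qquad\Phi(g)=u\varphi.$$
This is the interpolation used in the Lovász extension [13], applied in each unit cube.

Choose $\theta_0,\theta_1$ with $\mathbf C(z_{\theta_0})\le\varphi\le\mathbf C(z_{\theta_1})$. Let $S$ be the cheaper, under $g$, of the solution of $C$ for $z_{\theta_0}$ and the solution of $A$ for $g$. Let $t=\lfloor\varphi\rfloor-m$. If $z_{\theta_1}(S)>t$, we return $S$. Otherwise we return the set $S'$ that the adjusting procedure finds for $z_{\theta_1}$, $S$ and $t$.

In total, $B$ makes $O(\log m)$ calls to $A$, at most $m+1$ calls to $C$, and at most one call to the adjusting procedure. The last two kinds of call involve only integer costs bounded by $MN=O(\rho m^2/\eta)$. The floors are found by comparisons with multiples of $u$. Also, $u$ times the length of each interval on which $z_\theta$ is constant is a linear expression in the costs. Therefore, apart from one call to $A$ on $g$, the input costs take part only in polynomially many additions, comparisons and multiplications by constants.

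**Lemma 5** *$B$ is a $\rho$-approximation algorithm with jump ratio at most $(1+\eta)r$.*

**Proof:** Suppose that $b>0$, and let $S^*$ be optimal for $g$. Then
$$N\le\varphi\le\rho\int_0^1z_\theta(S^*)\,d\theta=\rho\,x(S^*)\le\frac{\rho\,OPT(g)}u<MN.\tag{3}$$
The first inequality holds because every feasible set has an element with $x(e)\ge N$. The second holds because $C$ is a $\rho$-approximation algorithm. The equality follows from $\int_0^1z_\theta(e)\,d\theta=x(e)$, and the last two inequalities follow from $x\le g/u$ and $OPT(g)\le mb$.

The definition of $\Phi$ makes sense for real $g\ge0$, and we claim that $\Phi$ is continuous. Two vectors $x,x'\in[0,MN]^{\mathcal E}$ have the same rounding outside a set of $\theta$ of measure at most $\|x-x'\|_1$. Since $0\le\mathbf C(z_\theta)\le mMN$, the corresponding integrals satisfy
$$|\varphi-\varphi'|\le mMN\,\|x-x'\|_1.\tag{4}$$
This proves continuity where $b>0$. By (3), $0\le\Phi\le\rho\,OPT$, which proves continuity where $b=0$.

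Next we compare $\mathbf B(g)$ with $\Phi(g)$. For every set $T$ and every $\theta$,
$$g(T)\ge u\,x(T)\ge u\,(z_\theta(T)-m).\tag{5}$$
If $z_\theta(T)<MN$, then $x=g/u$ on $T$, and so also
$$g(T)\le u\,(z_\theta(T)+m).\tag{6}$$
By (3), inequality (6) applies to the solution of $C$ for $z_{\theta_0}$. Hence
$$g(S)\le\min\{u(\varphi+m),\ \rho\,OPT(g)\}.$$

Note that $t\ge\varphi-2m$. If $S$ is returned, then (5) gives $g(S)\ge u(t-m)\ge u(\varphi-3m)$. If $S'$ is returned, then (2), (3), (5) and (6) give
$$u\left(\frac\varphi r-3m\right)\le u\left(\frac tr-m\right)\le g(S')\le u(t+m)\le u\varphi\le\rho\,OPT(g).$$
In both cases $\mathbf B(g)\le\rho\,OPT(g)$. Since $m\le\eta\varphi/13$ and $r\le2$, we also have
$$\frac1r\left(1-\frac{6\eta}{13}\right)\Phi(g)\le\mathbf B(g)\le\left(1+\frac\eta{13}\right)\Phi(g).$$
These conclusions hold when $b=0$ as well, because all terms are then zero. Finally, $(13+\eta)/(13-6\eta)\le1+\eta$, and the lemma follows from (1). ■

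## 4 Jump ratio $1+\epsilon$ for covering problems

In this section Assumption 2 holds, so one call to $A$ tests whether a given set is feasible.

For an integer cost function $z$ and $\sigma\ge0$, we call $L_\sigma=\{e:z(e)\le\sigma\}$ a *level set*. Fix an integer $k\ge1$. A *candidate* is a pair $(H,L)$ in which $|H|\le k$ and $L$ is a level set. Its cost and feasibility are those of $H\cup L$. Algorithm $C_k$ returns the cheapest among the solution of $A$ and the feasible candidates. This is a form of partial enumeration [17].

The adjusting procedure starts from $S$, scans the remaining elements, and adds each one that keeps the cost at most $t$. Let $S'$ be the result, and let $\sigma=t-z(S')$. Every rejected element costs more than $\sigma$, and therefore
$$L_\sigma\subseteq S'.\tag{7}$$

**Lemma 6** *$C_k$ is a $(1+\frac1{k+1})$-adjustable $\rho$-approximation algorithm.*

**Proof:** The ratio is inherited from $A$. Suppose that $\sigma>t/(k+2)$. Then $z(S')<(k+1)\sigma$, so at most $k$ elements of $S'$ lie outside $L_\sigma$. By (7), $(S'\setminus L_\sigma,L_\sigma)$ is a feasible candidate of cost $t-\sigma<t\le\mathbf C_k(z)$, a contradiction. Hence $z(S')\ge\frac{k+1}{k+2}\,t$. ■

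**Theorem 7** *Fix an integer $k\ge2$ and $\epsilon>\frac1{k+1}$. For a covering problem, every $\rho$-approximation algorithm $A$ can be converted into a $\rho$-approximation algorithm with jump ratio at most $1+\epsilon$. The new algorithm makes $O(m^k)$ calls to $A$ and polynomially many other operations. It is strongly polynomial if $A$ is.*

**Proof:** Apply Lemma 5 to $C_k$, with a constant $\eta$ such that $(1+\eta)(1+\frac1{k+1})\le1+\epsilon$. It remains to evaluate $C_k$ on all the functions $z_\theta$ with $O(m^k)$ feasibility tests in total. We use a block search in the spirit of [6].

For each of the at most $m+1$ functions $z_\theta$, list its candidates in order of cost. Each list has length at most $(m+1)^{k+1}$, and it contains a feasible candidate because $\mathcal E\in SOL$. We need the first feasible candidate of every list. Since $z_\theta(e)$ is a non-decreasing function of $g(e)$, the level sets of all the $z_\theta$ form a single chain under inclusion.

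In each list we keep an interval that contains the first feasible candidate. Initially this is the whole list. A round cuts each interval into at most $m+1$ blocks of nearly equal length, marks the last block of each, and then processes the sets $H$ one at a time.

To process $H$, consider the candidates $(H,L)$, in all the lists, that lie in the current interval and before its marked block. If there are none, we go to the next $H$. Otherwise we test one with the largest $L$.

- If it is infeasible, then by Assumption 2 so are the others, and we go to the next $H$.
- If it is feasible, we move the mark of its list to its block and process $H$ again.

The first feasible candidate never lies after the marked block, and at the end of the round it does not lie before it. So the marked blocks become the new intervals.

A round has at most $(m+1)^k$ negative tests and at most $(m+1)^2$ positive tests. After $k+1$ rounds every interval is a single candidate. Since $k\ge2$, the total number of tests is $O(m^k)$. ■

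We next show that the exponent is the right one. A *black-box conversion* is an algorithm that has access to $SOL$ only through calls to $A$, with cost functions of its choice.

**Theorem 8** *Fix $\rho>1$, an integer $k\ge1$ and $0\le\epsilon<\frac1k$, and let $j=\lceil\frac1{\rho-1}\rceil-1$. Suppose that a black-box conversion has a finite ratio and jump ratio at most $1+\epsilon$ for every covering instance and every $\rho$-approximation algorithm $A$. Then it makes $\Omega(m^{k-j})$ calls in the worst case. In particular, for $\rho\ge2$ it makes $\Omega(m^k)$ calls.*

**Proof:** Let $SOL_0$ consist of all sets with at least $k+1$ elements. Let $A_0$ return the set $T$ of the $k+1$ cheapest elements, with ties broken in a fixed order. This algorithm is exact for $SOL_0$.

For a set $X$ of $k$ elements, the family $SOL_X=SOL_0\cup\{X\}$ also satisfies Assumption 2. Let $A_X$ return the cheaper of $X$ and $T$ if $|X\setminus T|\le j$, and $T$ otherwise. In the first case the answer is optimal. In the second case, let $i=|X\setminus T|\ge\frac1{\rho-1}$. The set $T\setminus X$ has $i+1$ elements, and none of them costs more than any element of $X\setminus T$. Hence $g(T)\le(1+\frac1i)g(X)\le\rho g(X)$. So $A_X$ is a $\rho$-approximation algorithm for $SOL_X$.

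Run the conversion with $A_0$ on unit costs. Its output has at least $k+1$ elements. With $A_X$ in place of $A_0$, its output must be $X$ by Theorem 4(a), because $k+1>(1+\epsilon)k$. So for every $X$, some call in the run with $A_0$ is answered differently by $A_X$. Each call does this for only $O(m^j)$ of the $\binom mk$ sets $X$. ■

For a specific problem, the exponent need not depend on $\epsilon$. The next theorem says exactly when. In it, $h$ stands for some computable function and "poly" for a fixed polynomial in the input length. The implication from (i) to (iii) parallels the known one for efficient approximation schemes [2], although here the approximation ratio may be arbitrarily poor.

**Theorem 9** *For a covering problem that has a polynomial-time $\rho$-approximation algorithm $A$, the following are equivalent.*

*(i) There is an algorithm that, given $k\ge1$, runs in time $h(k)\cdot\mathrm{poly}$ and has a finite ratio and jump ratio at most $1+\frac1k$.*

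*(ii) There is such an algorithm with approximation ratio $\rho$.*

*(iii) There is an algorithm that, given non-negative integer costs $y$ and an integer $K$, runs in time $h(K)\cdot\mathrm{poly}$ and either finds an optimal solution or correctly reports that $OPT(y)>K$.*

**Proof:** Clearly (ii) implies (i). Given (i), run the algorithm on $y$ with $k=2K+1$. By Theorem 4(b), the answer is optimal whenever $OPT(y)\le K$. So we return it if its cost is at most $K$, and otherwise we report that $OPT(y)>K$. This gives (iii).

Assume (iii), and let $s=3k+1$. We define an algorithm $C$ for integer costs $z$. For each integer $\sigma$ with $1\le\sigma\le z(\mathcal E)$, let $y_\sigma(e)=0$ on $L_\sigma$ and $y_\sigma(e)=\lceil sz(e)/\sigma\rceil$ elsewhere. Run the algorithm of (iii) on $y_\sigma$ with $K=s(s+1)$. Algorithm $C$ returns the cheapest, under $z$, of the solutions so found and the solution of $A$. For $e\notin L_\sigma$ we have
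$$z(e)\le\frac\sigma s\,y_\sigma(e)\le\left(1+\frac1s\right)z(e).\tag{8}$$

We use the same adjusting procedure as before. Suppose that it ends with $\sigma=t-z(S')>t/s$. Then $1\le\sigma\le z(\mathcal E)$, and (8) gives $y_\sigma(S')\le(s+1)t/\sigma<K$. So $C$ has found a solution $T$ that is optimal for $y_\sigma$. We obtain
$$\mathbf C(z)\le z(L_\sigma)+\frac\sigma s\,y_\sigma(T)\le z(L_\sigma)+\frac\sigma s\,y_\sigma(S')\le\left(1+\frac1s\right)z(S')<t.$$
The first inequality uses (8), the second the optimality of $T$, the third (7) and (8), and the last $z(S')<(1-\frac1s)t$. This contradicts $t\le\mathbf C(z)$.

Hence $C$ is $r$-adjustable with $r=\frac s{s-1}=1+\frac1{3k}$. Lemma 5 with $\eta=\frac1{3k}$ gives ratio $\rho$ and jump ratio at most $(1+\frac1{3k})^2\le1+\frac1k$. Each call to $C$ tries at most $mMN$ values of $\sigma$, so the running time is as required. ■

For set cover, Theorem 7 preserves the ratio of the greedy algorithm [3] and attains jump ratio $1+\epsilon$ in polynomial time for every fixed $\epsilon>0$. Set cover is W[2]-hard with respect to the solution size [5], so (i) fails unless FPT = W[2]. For vertex cover we can go further.

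**Corollary 10** *Weighted vertex cover on $n$ vertices has a 2-approximation algorithm with jump ratio at most $1+\frac1k$ that uses $2^k(nk)^{O(1)}$ operations. In particular, jump ratio $1+1/\log_2n$ is attainable in polynomial time. Under ETH, no polynomial-time algorithm with a finite ratio has jump ratio $1+o(1/\log n)$.*

**Proof:** Let $A$ be the 2-approximation algorithm of [1]. To evaluate $C_k$ we need, for each level set $L$, a cheapest cover of $G-L$ with at most $k$ vertices. Branching on the two ends of an uncovered edge finds it in a search tree with at most $2^k$ leaves. Lemmas 5 and 6 with $\eta=\frac1{k(k+2)}$ give jump ratio at most $1+\frac1k$. For the second claim take $k=\lceil\log_2n\rceil$.

Suppose that an algorithm as in the last claim runs in time $O(n^a)$ on unit costs, and fix $\beta>0$. Given a graph on $v$ vertices, with $v$ large, add isolated vertices until there are $n=\lceil2^{\beta v}\rceil$. The jump ratio on this graph is below $1+\frac1{2v}$. By Theorem 4(b), the algorithm finds a minimum vertex cover in time $O(2^{a\beta v})$. Since $\beta$ is arbitrary, this contradicts ETH [8]. ■

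## 5 Families that are not closed under supersets

The adjusting procedure of Section 4 adds redundant elements. We first show that for vertex cover this can be avoided. Let $SOL$ be the family of inclusion-minimal vertex covers of a graph with vertex set $V$, where $|V|=n$. These are the complements of the maximal independent sets. Let $A$ be the algorithm of [1], followed by the removal of redundant vertices. Write $\Gamma(\cdot)$ for the set of neighbors.

We describe an independent set by a few of its high-degree vertices, an idea due to Kleitman and Winston [9]. Fix an integer $s\ge2$ and integer costs $z$. For an integer $t\ge1$ and an independent set $W$, let
$$R=V\setminus(W\cup\Gamma(W)),\qquad P=\{v\in R:\ z(\Gamma(v)\cap R)\le t/s\}.$$
Let $Q$ be the maximal independent subset of $P$ obtained greedily in a fixed vertex order. Algorithm $C$ tries every $t\le z(V)$ and every independent $W$ with $|W|\le s$. It returns the cheapest among the solution of $A$ and those sets $V\setminus(W\cup Q)$ that belong to $SOL$.

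The adjusting procedure returns $S$ if $t=0$. Otherwise it maintains a maximal independent set $I$, initially $V\setminus S$, and a set $W\subseteq I$, initially empty. The sets $R,P,Q$ refer to the given $t$ and the current $W$. While $z(V\setminus I)<t-t/s$, it performs one of two steps.

1. If $I$ contains a vertex of $R\setminus P$, add one such vertex to $W$.
2. Otherwise, choose $v\in Q\setminus I$, and replace $I$ by a maximal independent set that contains $(I\setminus\Gamma(v))\cup\{v\}$.

At the end it returns $V\setminus I$.

**Theorem 11** *For every integer $k\ge1$, weighted vertex cover has a 2-approximation algorithm that always returns an inclusion-minimal cover, has jump ratio at most $1+\frac1k$, and uses $n^{O(k)}$ operations.*

**Proof:** Since $I$ is independent and contains $W$, we have $I\subseteq W\cup R$. When Step 2 is reached, $I\subseteq W\cup P$. If also $Q\subseteq I$, then $I=W\cup Q$ by the maximality of $Q$. Provided $|W|\le s$, this would give $\mathbf C(z)\le z(V\setminus I)<t$, which is false. So Step 2 can be performed as long as $|W|\le s$.

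The vertex $v$ of Step 2 lies in $P$. It has no neighbor in $W$, so $W$ stays inside $I$. The vertices that leave $I$ lie in $\Gamma(v)\cap R$, and they cost at most $t/s$ in total. Therefore $z(V\setminus I)\le t$ throughout.

Step 1 increases $z(\Gamma(W))$ by more than $t/s$. Since $\Gamma(W)\subseteq V\setminus I$, we indeed have $|W|<s$ throughout. While $W$ is unchanged, each Step 2 increases $|I\cap Q|$, because $Q$ is independent. So the procedure stops within $s(n+1)$ steps, with $t-t/s\le z(V\setminus I)\le t$.

Thus $C$ is $\frac s{s-1}$-adjustable. Apply Lemma 5 with $s=3k+1$ and $\eta=\frac1{3k}$. ■

Some structure is nevertheless necessary. To show this, we hide a feasible set by means of a list-decodable code, as Dobzinski and Vondrák [4] did for submodular optimization. We use the following consequence of Sudan's algorithm [18]. Given $\ell\ge n$ distinct points of $\mathbb F_q^2$, one can list, in deterministic time polynomial in $q$, all polynomials of degree less than $n$ whose graphs contain at least $3\sqrt{n\ell}$ of the points.

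Fix rational constants $1\le J<\rho$, and a rational $\delta\in(0,1)$ with $J+\delta<(1-\delta)\rho$. An instance is a Boolean formula $\psi$ on $n$ variables. Let $q$ be the least prime that is at least $9\rho n/\delta^2$, and let $\ell=\lfloor(1-\delta)\rho q\rfloor$. Then
$$Jq<\ell\le q^2\qquad\text{and}\qquad\delta q\ge3\sqrt{n\ell}.$$
The ground set is $\mathbb F_q^2$. For $a\in\{0,1\}^n$, let $G_a$ be the graph of the polynomial $\sum_ia_iX^{i-1}$, which is a set of $q$ elements. The family $SOL$ consists of all sets of $\ell$ elements, together with the sets $G_a$ for which $a$ satisfies $\psi$. Membership in $SOL$ can be tested in polynomial time by interpolation.

**Theorem 12** *For all rational constants $1\le J<\rho$, the problem above has a strongly polynomial $\rho$-approximation algorithm that only adds and compares costs. Unless NP = RP, it has no polynomial-time algorithm with a finite ratio and jump ratio at most $J$.*

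**Proof:** Let $T$ consist of the $\ell$ cheapest elements. List the feasible sets $G_a$ with $|G_a\cap T|\ge\delta q$, and return the cheapest among them and $T$. The answer is optimal unless some optimal solution is a set $G_a$ with $|G_a\cap T|<\delta q$. Such a set has more than $(1-\delta)q$ elements outside $T$, and each of them costs at least $g(T)/\ell$. Hence
$$g(T)\le\frac\ell{(1-\delta)q}\,g(G_a)\le\rho\,OPT(g).$$

Now suppose that $\psi$ has exactly one satisfying assignment $a$. Under unit costs, $G_a$ costs $q$ and every other feasible set costs $\ell>Jq$. By Theorem 4(a), an algorithm with a finite ratio and jump ratio at most $J$ returns $G_a$, from which we recover $a$. Valiant and Vazirani [19] proved that a polynomial-time algorithm that finds the satisfying assignment of every uniquely satisfiable formula implies NP = RP. ■

## 6 Discussion

The jump ratio concerns infinitesimal changes, but algorithm $B$ also tolerates changes of inverse-polynomial size. Suppose that $(1-\kappa)g\le g'\le(1+\kappa)g$, where $\kappa=\eta/(m^2M^2N)$. Each coordinate of $x$ then moves by at most $3\kappa MN$, so (3) and (4) give $|\varphi'-\varphi|\le3\eta\varphi$. It follows that $\mathbf B(g')\le(1+O(\eta))\,r\,\mathbf B(g)$. The price of this stability is that $B$ may return a costlier solution than one it has already found. Only the worst-case ratio is preserved.

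If $A$ uses only additions, comparisons and multiplications by constants, then so does $B$, and it can be used in the parametric search of [12]. With the algorithm of Theorem 7, that search ends at a point where $F(\lambda)=\rho\lambda(1+\gamma)$ holds up to a factor $1+\epsilon$. The bicriteria guarantee is unchanged.

Finally, Assumption 1 is stronger than the linearity assumption of [12], which allows the weight of an element to depend on the solution. Theorem 4 needs the stronger form. For example, let $SOL=\{S_1,S_2\}$, and let these solutions cost $g(\mathcal E)$ and $2g(\mathcal E)$, respectively. The algorithm that always returns $S_2$ has ratio 2 and no jumps, yet it is not exact.
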